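# Which Homotopies Work? Curricula for Policy Gradients in Linear Quadratic Regulators with Nonlinear Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Agazzi showed that policy gradient solves the undiscounted Linear Quadratic Regulator (LQR) over nonlinear policy classes if the discount factor is raised slowly from 0 to 1. We ask which other monotone paths of time weights from the myopic to the undiscounted cost, such as a growing horizon, carry this guarantee. We prove that none does. For every other path, two smooth features added to the linear policies of a stable plant make gradient flow fail, however the path is discretized. For growing horizons, there are problems that every descent method solves with no curriculum, and on which slowly following the curriculum leads every descent method to an arbitrarily bad local minimum. We also determine the worst-case number of stages that the homotopy needs: it is of the order of the normalized Lipschitz constant of the features.

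## 1. Introduction

A common way to train a policy for a long task is to begin with a short-sighted version of it and let the future count for more as training proceeds. One can raise a discount factor [10], lengthen the rollouts, or mix a myopic objective with the true one. Each choice is a curriculum, or equivalently a continuation method [3]. All of them end at the same objective, so the choice can look like a matter of convenience.

Chen and Agazzi [6] justified the first choice in the LQR. They showed that nonlinear features create local minima even when the optimal controller is representable, and that a slow increase of the discount factor avoids these minima. Their motivation is that a learner should master immediate consequences before distant ones. This applies equally to the other curricula, which raises the question of this paper:

*Along which paths from the myopic to the undiscounted cost is the homotopy guaranteed to find the optimum?*

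The answer is that the path of [6] is the only one. The reason is not that other intermediate objectives are hard to optimize. In our example the harmful stage has a single stationary point and is solved exactly. But its solution uses a nonlinear feature to tell early times from late ones, and later stages cannot undo this.

### 1.1. Related Works

For linear policies, policy gradient converges from any stabilizing gain [4, 5, 8]. Raising the discount factor removes the need for such a gain [12, 16, 22], with a number of stages polynomial in the optimal cost [16]. Zhang and Başar [21] achieve this with a growing horizon, but they learn a separate gain for each time step. Here, as in [6], one stationary policy is trained throughout.

For nonlinear policies, Han, Razaviyayn and Xu [11] prove local strong convexity for nearly linear systems, and Rodriguez-Gil and Uribe [17] prove convergence of bias-free ReLU networks in the scalar LQR. Both keep the objective fixed. The closest work is [6], which asserts that a suitable sequence of discount factors exists and leaves quantitative bounds open. We know of no earlier converse to that result, and of no lower bound on the number of stages in terms of the features.

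Other time weights appear in hyperbolic discounting [9] and in the interpolating objectives of Tang et al. [19], which between the discount factors 0 and 1 are the truncated horizons. That only geometric discounting is time-consistent goes back to Strotz [18]; see also [13]. It is also known that truncation makes optimal behavior depend on time [15], and that the optimum of a truncated objective can be poor for the true one [14]. These facts concern the intermediate objective. They do not say whether harm remains after training to convergence on the true one.

We borrow from [6] the device of evaluating a sharp feature at a state that depends on the parameters. Our convergence proof is a small-gain argument in the sense of Zames [20].

### 1.2. Contributions

- We characterize the curricula for which the homotopy always converges: they are the reparametrizations of geometric discounting (Theorem 3.4). This holds for gradient flow with arbitrary schedules, and for arbitrary descent methods with fine schedules.
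- We show that a curriculum can itself cause failure. Horizon and hyperbolic curricula can end with an arbitrarily large multiple of the cost of the untrained policy, on problems that are solved when the curriculum is skipped (Theorem 3.2).
- We find how closely and how slowly the geometric path must be followed. For features with condition number $\Lambda$, steps and deviations of order $1/\Lambda$ are tolerated, and this order is sharp (Theorems 3.1 and 3.3). The worst-case number of stages is $\Theta(\Lambda)$, on a plant where linear policies need one stage (Corollary 3.5).

### 1.3. Organization

Section 2 defines the problem and the algorithms. Section 3 presents the counterexample, then the convergence results and the characterization. Section 4 discusses limitations. The proofs are completed in Appendices A and B.

## 2. Preliminaries and Background

### 2.1. The Linear-Quadratic Regulator

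A *plant* consists of controllable dynamics $x_{t+1}=Ax_t+Bu_t$ with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$, cost matrices $Q,R\succ0$, and a law $\rho_0$ for $x_0$ with full support and finite second moment. For $\gamma\in[0,1]$, the Riccati equation
$$P=Q+\gamma A^\top PA-\gamma^2A^\top PB(R+\gamma B^\top PB)^{-1}B^\top PA$$
has a unique positive definite solution $P_\gamma$ [1]. Put $S_\gamma=R+\gamma B^\top P_\gamma B$. The optimal control for discount factor $\gamma$ is $u=K_\gamma x$, where $K_\gamma=-\gamma S_\gamma^{-1}B^\top P_\gamma A$. Writing $|x|_P^2=x^\top Px$ and completing the square gives
$$|x|_Q^2+|u|_R^2=|x|_{P_\gamma}^2-\gamma|Ax+Bu|_{P_\gamma}^2+|u-K_\gamma x|_{S_\gamma}^2.\tag{2.1}$$

A *weighting* is a sequence $1=w_0\ge w_1\ge\dots\ge0$. It assigns to a policy $u_t=\pi_\theta(x_t)$ the cost
$$C_w(\theta)=\mathbb E\sum_{t\ge0}w_t\big(|x_t|_Q^2+|u_t|_R^2\big).$$
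It is *geometric* if $w_t=w_1^t$ for all $t$. The extreme cases are the myopic weighting $(1,0,0,\dots)$ and the undiscounted weighting $\mathbf 1=(1,1,\dots)$.

A *curriculum* is a path of weightings $w(s)$, $s\in[0,1]$, from the myopic weighting to $\mathbf 1$, with each $w_t(s)$ continuous and nondecreasing in $s$. It is geometric if all its weightings are. Here are four examples, for $t\ge1$; only the first is geometric.

| Curriculum | $w_t(s)$ |
|---|---|
| discount factor | $s^t$ |
| growing horizon | $\frac1{1-s}-t$, clipped to $[0,1]$ |
| hyperbolic | $s/(s+(1-s)t)$ |
| linear interpolation | $s$ |

### 2.2. Policy Gradient Methods

A *schedule* is a finite sequence of weightings $w^0\le w^1\le\dots\le w^N=\mathbf 1$, ordered coordinatewise, with $w^0$ myopic. It *follows* a curriculum if all its terms lie on it. Its *mesh* is the largest distance between consecutive terms in the metric $\sum_t2^{-t}|w_t-w'_t|$.

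For the policy classes below, the myopic cost is a strictly convex quadratic with minimum at $0$. So the myopic stage returns $\theta^0=0$ from any initialization. We consider two ways of producing $\theta^1,\dots,\theta^N$.

- In a *gradient run*, $\theta^j$ is a limit point as $\tau\to\infty$ of a solution of $d\theta/d\tau=-\nabla C_{w^j}(\theta)$ started at $\theta^{j-1}$. For geometric schedules this is the algorithm of [6].
- In a *descent run*, $\theta^j$ is any stationary point of $C_{w^j}$ in the connected component of $\{\theta: C_{w^j}(\theta)\le C_{w^j}(\theta^{j-1})\}$ that contains $\theta^{j-1}$. This covers every method that moves continuously downhill to a stationary point, including natural gradient and other preconditioned flows.

Where the cost is only locally Lipschitz, gradients are understood as Clarke subgradients [7]. A run *succeeds* if $\theta^N$ is the global minimizer of $C_{\mathbf 1}$.

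## 3. Main Results

**Notation.** We write $|\cdot|$ for the Euclidean norm and $g$ for a standard normal variable.

Policies have the form $\pi_\theta=\sum_{i=1}^d\theta_if_i$ with $f_i:\mathbb R^n\to\mathbb R^m$. We call the class *admissible* for a plant if it satisfies two assumptions.

**Assumption 1.** The $f_i$ are globally Lipschitz, linearly independent, and vanish at the origin.

**Assumption 2.** For each $\gamma\in[0,1]$ there is $\theta^*_\gamma$ with $\pi_{\theta^*_\gamma}(x)=K_\gamma x$.

These are the assumptions of [6], together with $f_i(0)=0$. Without that condition the undiscounted cost can be infinite arbitrarily near the optimum. The *condition number* of the class is
$$\Lambda=\frac{\max_{|\theta|=1}\operatorname{Lip}(\pi_\theta)}{\min_{|\theta|=1}\|\pi_\theta\|_{L^2(\rho_0)}}.$$

We measure how far a weighting is from geometric by
$$D_T(w)=\sum_{t=0}^{T-1}(w_{t+1}-w_1w_t).$$
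If $w$ is not geometric, then $w_1>0$, and $D_T(w)\ne0$ for the least $T\ge2$ with $w_T\ne w_1w_{T-1}$.

### 3.1. Counterexample with Smooth Policies

Fix an integer $T\ge2$ and $\omega\in(0,1]$. The plant also depends on an integer $L\ge1$ and a number $H\ge1$, both equal to $1$ except in Theorem 3.2(iv). Its state is $(p_1,\dots,p_T,y,v,z_1,z_2,q_1,\dots,q_L)$, it has six inputs, and its dynamics are
$$\begin{gathered}
p_i^+=p_{i+1}\ \ (i<T),\qquad p_T^+=u_p,\qquad y^+=p_1-u_y,\qquad v^+=u_v,\\
z_1^+=u_1,\qquad z_2^+=u_2,\qquad q_1^+=u_q,\qquad q_i^+=q_{i-1}\ \ (i>1).
\end{gathered}\tag{3.1}$$
We take $R=I$. The matrix $Q$ is diagonal, with entry $1/L$ on $q_1,\dots,q_{L-1}$, entry $H$ on $q_L$, and $1$ elsewhere. The initial coordinates are independent centered Gaussians, with variance $1/(LH)$ for the $q_i$ and $1$ for the rest. For $L=H=1$ we have $Q=I$ and $\rho_0=N(0,I)$.

The matrix $A$ is nilpotent and $(A,B)$ is controllable. Only $u_y$ can lower the cost. Minimizing $u_y^2+\gamma(p_1-u_y)^2$ shows that $K_\gamma$ sets $u_y=\frac{\gamma}{1+\gamma}p_1$ and all other inputs to zero.

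The features are built from the following smooth functions on $\mathbb R$.

- $\xi$ is even, takes values in $[0,1]$, vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $(-1,1)$. We put $\psi(z)=\operatorname{sign}(z)\xi(z)$.
- $\iota(v)=\xi(v/\varepsilon)$, where $\varepsilon=\min(\varepsilon_0,1/H)$ and $\varepsilon_0=\varepsilon_0(\omega)\le\frac12$ is fixed in Lemma A.1.
- $\sigma$ is even and compactly supported, with $\mathbb E\sigma(g)=\mathbb Eg^2\sigma(g)=0$ and $\mathbb E\sigma(g)^2=1$.
- $\varphi$ takes values in $[0,1]$, vanishes on $(-\infty,\frac12]$, and is nondecreasing up to $\varphi(\frac34)=\frac12$. For $z\ge1$ it satisfies $z^2\varphi(z)^2=\frac14z^2+\frac14e^{-(2+72/\omega)(z-1)}$.

Given constants $\chi_1,\chi_2\ge1$ and $\lambda\in(0,1]$, the policy with parameters $\theta=(k,a,b)$ is
$$\begin{aligned}
u_y&=kp_1+a\,\iota(v)\sin p_1+\sqrt\lambda\,\sigma(p_1)\big[b\,\xi(\chi_1z_1)-a\,\psi(\chi_1z_1)\big],\\
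u_q&=b\,\sigma(p_1)\,\varphi(\chi_2z_2)\,(1-\iota(v)),\\
u_1&=a\,\iota(v),\qquad u_2=b\,\iota(v),\qquad u_p=u_v=0.
\end{aligned}\tag{3.2}$$
This class is admissible, with $\theta_\gamma^*=(\frac\gamma{1+\gamma},0,0)$. Let $F_1$ and $F_2$ be the features that multiply $a$ and $b$. In the first theorem we train them together with all linear policies.

**Theorem 3.1 (Constraints on Successful Schedules).** *Let $L=H=\lambda=1$ and $\chi_1=\chi_2=\chi$, and consider the class $Kx+aF_1(x)+bF_2(x)$ with parameters $(K,a,b)$. There is $c=c(T,\omega)$ such that the following holds for all $\chi\ge1$. The class is admissible with $\Lambda\le c\chi$, and every schedule has a gradient run. If some gradient run succeeds, then every stage $j$ with $w_1^j\ge\omega$ satisfies*
$$(w_1^j-w_1^{j-1})+|D_T(w^{j-1})|+|D_T(w^j)|\le c/\chi.\tag{3.3}$$

The next theorem shows that changing the optimizer does not help.

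**Theorem 3.2 (Failure of Every Descent Method).** *Let $\bar w$ be a weighting that is not geometric. The constants in (3.1)–(3.2) and a number $\eta>0$ can be chosen so that the three-parameter class (3.2) has the following properties.*

*(i) $C_{\bar w}$ has exactly one stationary point, its global minimizer.*

*(ii) On a schedule containing $\bar w$, no gradient run succeeds.*

*(iii) On a schedule of mesh at most $\eta$ that follows a curriculum through $\bar w$, all descent runs end at the same strict local minimum of $C_{\mathbf 1}$, which is not global.*

*(iv) If $\bar w_t\to0$ and $M$ is given, we can also arrange that the runs in (ii) and (iii) end with $C_{\mathbf 1}(\theta^N)\ge M\,C_{\mathbf 1}(0)$, while every descent run succeeds on the schedule with $N=1$.*

Part (iv) applies to the horizon and hyperbolic curricula. Its hypothesis is needed: if $\bar w_t\ge\beta>0$ for all $t$, any descent run on the schedule $(w^0,\bar w,\mathbf 1)$ ends with cost at most $C_{\mathbf 1}(0)/\beta$.

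Both theorems are proved in Appendix A, along the following lines.

1. The coordinate $v$ is nonzero only at time $0$, so $a$ lets the policy act differently at that time. Training moves $a$ away from zero whenever $k$ is not the best gain for time $0$. This happens if $D_T(w)\neq0$, and also after a large step in the schedule.
2. The state $z_1$ feeds $a$ back into the policy. The cost then contains a term resembling $(b-|a|)^2$, which raises $b$ whatever the sign of $a$.
3. The state $z_2$ feeds $b$ back through $\varphi$, which creates a ridge below $b=1/\chi_2$. Once past the ridge, $b$ cannot return to zero.
4. The chain $q_1,\dots,q_L$ charges a price of order $H$ for this, too late for $\bar w$ to notice.

### 3.2. Convergence Results

We now show that the scale $1/\Lambda$ in Theorem 3.1 is the right one. The next result makes the guarantee of [6] quantitative and extends it to nearly geometric weightings. It does not require the cost to be differentiable.

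**Theorem 3.3 (Convergence Near the Geometric Path).** *For every plant there is $c>0$ such that the following holds for every admissible class.*

*(i) If a schedule satisfies $w_1^j-w_1^{j-1}\le c/\Lambda$ and $|w^j_{t+1}-w^j_1w^j_t|\le(c/\Lambda)\,w^j_t$ for all $j$ and $t$, then gradient runs exist and all of them succeed.*

*(ii) If a schedule is geometric and $w_1^j-w_1^{j-1}\le c/\Lambda^2$ for all $j$, then descent runs exist and all of them succeed.*

The proof, in Appendix B, shows that the cost increases along rays from $\theta^*_\gamma$ out to a distance of order $1/\Lambda$. A small error in the weights disturbs this only near the center. We can now answer the question of the introduction.

**Theorem 3.4 (Characterization of Convergent Curricula).** *For a curriculum, the following are equivalent. All schedules are understood to follow it.*

*(a) The curriculum is geometric.*

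*(b) For every plant and admissible class, on all schedules of sufficiently small mesh, gradient runs and descent runs exist and all succeed.*

*(c) For every plant and admissible class, some schedule has a successful gradient run.*

*(d) For every plant and admissible class, there are schedules of arbitrarily small mesh with a successful descent run.*

*Proof.* Theorem 3.3 gives (a)⇒(b). By continuity, schedules of arbitrarily small mesh exist, so (b) implies (c) and (d). Theorem 3.2(iii) gives (d)⇒(a).

Suppose that (c) holds and that the curriculum contains a weighting $\bar w$ that is not geometric. Choose $T$ with $D_T(\bar w)\ne0$, and put $\omega=\bar w_1$. For any $\chi$, take a schedule with a successful gradient run for the class of Theorem 3.1. The curriculum is totally ordered, so $w^{j-1}\le\bar w\le w^j$ for some $j$, and (3.3) holds for this $j$. From
$$D_T(w)=w_T-w_1+(1-w_1)\sum_{t=1}^{T-1}w_t$$
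we see that $w\le w'$ implies $D_T(w)\le D_T(w')+T(w_1'-w_1)$. Applying this on both sides of $\bar w$ gives $|D_T(\bar w)|\le Tc/\chi$. This is false for large $\chi$. ∎

**Corollary 3.5.** *For a given plant, let $N(\Lambda)$ be the least $N$ such that every admissible class with condition number at most $\Lambda$ has a successful gradient run with at most $N$ stages. As $\Lambda\to\infty$, we have $N(\Lambda)=O(\Lambda)$ for every plant, and equally spaced discount factors attain this. For the seven-dimensional plant (3.1) with $T=2$ and $L=H=1$, we have $N(\Lambda)=\Theta(\Lambda)$.*

*Proof.* The upper bound is Theorem 3.3(i). For the lower bound, apply Theorem 3.1 with $\omega=\frac12$ and $\chi=\Lambda/c$. The stages with $w_1^j\ge\frac12$ raise $w_1$ by at least $\frac12$ in total, and by at most $c/\chi$ each. ∎

This plant is stable, so linear policies need only one stage [5, 8]. With nonlinear features, no fixed schedule works for all admissible classes.

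## 4. Discussion and Conclusion

The homotopy of [6] does not work merely because it moves from short-term to long-term goals. It works because, under geometric weights, the best action is the same function of the state at all times. A class that contains this function is then never rewarded, at an optimum, for using its other features. Any other weighting can reward a feature for estimating the time, and the effect can be permanent.

**Limitations.** These are worst-case results with features designed for the purpose. They do not show that horizon curricula usually fail. We assume exact optimization at each stage, and weights that decrease in $t$ and increase during training. Descent runs exclude methods that jump over ridges. Theorem 3.2 concerns the three-parameter class; with all linear policies included, we prove failure only for gradient flow.

**Future Work.** It would be useful to know how often such traps occur for random features or trained networks. We have also not determined whether the step size $\Lambda^{-2}$ in Theorem 3.3(ii) is sharp.

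## Appendix A. Proofs for the Counterexample

Lemmas A.1 and A.2 compute the cost of (3.2). Lemma A.3 identifies the half-space that traps the flow. Lemma A.4 shows that adding the remaining linear policies does not change the flow. The two theorems follow.

Throughout this appendix, $c$ and the constants in $O(\cdot)$ depend only on $T$ and $\omega$, and $c$ may change from line to line. In particular, they do not depend on $L,H,\lambda,\chi_1,\chi_2$. Define
$$\Psi(r)=\mathbb E\,\xi(r\iota(g))^2,\qquad\Gamma(r)=r^2\,\mathbb E\,\varphi(r\iota(g))^2.$$

**Lemma A.1.** *There is $\varepsilon_0(\omega)\in(0,\frac12]$ such that the following hold for all $\varepsilon\le\varepsilon_0$.*

*(i) $0\le\Psi\le1$, $\Psi=0$ on $[-\frac12,\frac12]$, and $\Psi\ge\frac12$ outside $(-1,1)$. Also $|\Psi'(r)|+|r\Psi'(r)|+|\Psi''(r)|\le c$.*

*(ii) $\Gamma$ vanishes on $(-\infty,\frac12]$, is nondecreasing on $[\frac12,\frac34]$, and has $\Gamma(\frac34)\ge\frac1{16}$.*

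*(iii) $\Gamma'(1)\le-17/\omega$. On $[1,\infty)$, $\Gamma''\ge\frac14$ and $\Gamma(r)\ge r^2/8$. On $\mathbb R$, $|\Gamma''|\le c$ and $r\Gamma'(r)\ge-c$.*

*Proof.* We have $0\le\iota\le1$ and $\mathbb P(\iota(g)\ne1)\le\varepsilon\le\frac12$. This gives (ii). It also gives (i), by differentiation under the expectation, since $(\xi^2)'$ has compact support.

Let $G(z)=z^2\varphi(z)^2$. Then $G''$ is bounded, $G'(1)=-18/\omega$, and on $[1,\infty)$ we have $G''\ge\frac12$ and $G\ge z^2/4$. Since $\Gamma''(r)=\mathbb E\,G''(r\iota(g))$, we get $|\Gamma''-G''|\le2\varepsilon\sup|G''|\le\frac14$ for small $\varepsilon_0$. Integrating from $0$ gives $|\Gamma'-G'|\le r/4$ and $|\Gamma-G|\le r^2/8$ for $r\ge0$. This proves (iii) except for its last bound. That bound follows from $|\Gamma'|\le c$ on $[0,1]$ and $\Gamma'(r)\ge-c+(r-1)/4$ on $[1,\infty)$. ∎

For a weighting $w$, put
$$W=\sum_{t<T}(w_t+w_{t+1})\in[1,2T],\qquad k_1=\frac{w_1}{1+w_1},\qquad k_T=\frac1W\sum_{t<T}w_{t+1}.$$
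Here $k_1$ is the best gain for time $0$ and $k_T$ is the best constant gain. They satisfy
$$k_T-k_1=\frac{D_T(w)}{W(1+w_1)}.\tag{A.1}$$
An input $u_q$ at time $t$ costs $\ell_tu_q^2$ in total, where
$$\ell_t=w_t+\frac1L\sum_{i=1}^{L-1}w_{t+i}+Hw_{t+L},\qquad w_t\le\ell_t\le2+Hw_{t+L}.$$

**Lemma A.2.** *The cost of (3.2) is*
$$C_w(\theta)=C_w(0)+J_w(\theta)+\lambda(w_1+w_2)\,\Xi(a,b)+\ell_1\chi_2^{-2}\,\Gamma(\chi_2b),\tag{A.2}$$
*where $\Xi(a,b)=(b-|a|)^2\Psi(\chi_1a)$ and*
$$J_w(\theta)=Wk(k-2k_T)+2\kappa(1+w_1)a(k-k_1)+m_aa^2+m_bb^2.$$
*Here $\kappa\in[\frac14,1]$ and $m_a,m_b\in[\frac12,6]$ do not depend on $\theta$, and $\nabla^2J_w\succeq\frac25I$.*

*Proof.* Let $g_t$ be the initial value of $p_{t+1}$. Then $p_1(t)=g_t$ for $t<T$, and $p_1(t)=0$ afterwards. Also $v(t)=0$ for $t\ge1$, $z(1)=(a,b)\,\iota(v(0))$, and $z(t)=0$ for $t\ge2$.

The input $u_y(t)$ and the state $y(t+1)$ together contribute
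$$(w_t+w_{t+1})u_y(t)^2-2w_{t+1}g_tu_y(t)+w_{t+1}g_t^2\tag{A.3}$$
for $t<T$, and nothing afterwards. Put $\kappa=\mathbb E[g\sin g]\,\mathbb E\iota(g)=e^{-1/2}\,\mathbb E\iota(g)$. By parity, $\sigma(g)$ is orthogonal to $g$ and $\sin g$, and $\xi(\chi_1g)$ is orthogonal to $\psi(\chi_1g)$. Hence
$$\begin{aligned}
\mathbb Eu_y(0)^2&=k^2+2\kappa ka+a^2\,\mathbb E\sin^2g\;\mathbb E\iota(g)^2+\lambda(a^2+b^2)\,\mathbb E\xi(\chi_1g)^2,\\
\mathbb Eu_y(1)^2&=k^2+\lambda\,\Xi(a,b),
\end{aligned}$$
and $u_y(t)=kg_t$ for $2\le t<T$. Moreover, $\mathbb Eg_tu_y(t)$ equals $k+\kappa a$ for $t=0$ and $k$ for $0<t<T$.

The inputs $u_1,u_2$ and the state $z(1)$ contribute $(1+w_1)(a^2+b^2)\mathbb E\iota(g)^2$. The input $u_q(1)$ contributes the last term of (A.2). The input $u_q(0)$ contributes $b^2$ times
$$\ell_0\,\mathbb E\varphi(\chi_2g)^2\;\mathbb E(1-\iota(g))^2\le(2+H)\varepsilon\le2.$$
Adding these terms gives (A.2) and the bounds on the coefficients. Finally, with $g'$ an independent copy of $g$, the degree-two part of $J_w$ is at least
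$$\mathbb E\big(kg+a\iota(g')\sin g\big)^2+\tfrac12(a^2+b^2)\ \ge\ (|k|-|a|)_+^2+\tfrac12(a^2+b^2)\ \ge\ \tfrac15|\theta|^2.\qquad∎$$

Thus $C_w$ is smooth and coercive. Its gradient flow is bounded and has stationary limit points, so gradient runs exist and are descent runs. We will often use
$$\partial_bC_w=2m_bb+2\lambda(w_1+w_2)(b-|a|)\Psi(\chi_1a)+\ell_1\chi_2^{-1}\Gamma'(\chi_2b).\tag{A.4}$$

**Lemma A.3.** *We have $\partial_bC_w<0$ when $b<0$. If $w_1\ge\omega$, we also have $\partial_bC_w<0$ when $b=1/\chi_2$. Hence the flow preserves $\{b\ge0\}$, and it preserves $\{b\ge1/\chi_2\}$ if $w_1\ge\omega$.*

*Proof.* For $b<0$, the first term of (A.4) is negative, the second is nonpositive and the third vanishes. For $b=1/\chi_2$ and $\ell_1\ge w_1\ge\omega$, their sum is at most $(12+4-17)/\chi_2$. ∎

**Lemma A.4.** *In the class of Theorem 3.1, let $\Pi$ be the subspace of parameters given by (3.2). Then $C_w$ is twice continuously differentiable near $\Pi$, and on $\Pi$ its gradient is tangent to $\Pi$.*

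*Proof.* Order the coordinates as $p_T,\dots,p_1,v,z_1,z_2,y,q_1$. At a point of $\Pi$, the closed-loop map fixes $0$, is Lipschitz, and is strictly triangular. It is therefore a $\frac12$-contraction in a suitably weighted norm, and a $\frac34$-contraction for nearby parameters. The features have bounded first and second derivatives. Differentiating the recursion twice then bounds $x_t$ and its first two parameter derivatives by a multiple of $(\frac45)^t(1+|x_0|^2)$, locally uniformly in the parameters. Dominated convergence gives the first claim.

Let $\mu_i(t)$ be the derivative of the cost of a trajectory with respect to an additive perturbation of the input $u_i$ at time $t$. By the chain rule,
$$\partial C_w/\partial K_{ij}=\sum_t\mathbb E\big[\mu_i(t)\,x_j(t)\big].$$
We check that on $\Pi$ every term vanishes, unless $K_{ij}$ is the entry $k$.

*The inputs $u_p,u_v$ at any time, and $u_1,u_2$ at times $t\ge1$.* These inputs and the states they feed are zero. The functions $\iota,\xi,\psi,\varphi$ vanish near $0$, and a perturbation of $u_p$ reaches $p_1$ only after $v$ and $z$ have become zero. A small perturbation therefore changes the cost quadratically, so $\mu_i(t)=0$.

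*The inputs $u_y$ and $u_q$.* For $t<T$ we have $\mu_y(t)=2(w_t+w_{t+1})u_y(t)-2w_{t+1}g_t$ and $\mu_q(t)=2\ell_tu_q(t)$. Both vanish for $t\ge T$. Both average to zero over $g_t$ when the other initial coordinates are held fixed. No coordinate of $x_t$ other than $p_1$ depends on $g_t$, so only $x_j=p_1$ can contribute. For $u_q$ that term vanishes too, since $\mathbb Eg\sigma(g)=0$.

*The inputs $u_1,u_2$ at time $0$.* They enter the cost through $(1+w_1)|z(1)|^2$, through (A.3) at $t=1$, and through $\ell_1u_q(1)^2$. So $\mu_i(0)$ is a linear combination of $1$, $g_1\sigma(g_1)$ and $\sigma(g_1)^2$, with coefficients that are even functions of $v(0)$. It is orthogonal to $v(0)$ by parity. It is orthogonal to $g_1$ by parity and $\mathbb Eg^2\sigma(g)=0$. It is independent of the other initial coordinates, which are centered. ∎

**Proof of Theorem 3.1.** Since $\iota(v)$ is orthogonal to all linear functions, the components $u_1,u_2$ give $\|\pi\|_{L^2}^2\ge\frac12(a^2+b^2)$. Since $F_1,F_2$ are bounded uniformly in $\chi$, we also have $\|\pi\|_{L^2}\ge\|K\|_F-c(|a|+|b|)$. The Lipschitz constants of $F_1,F_2$ are $O(\chi)$. So the class is admissible and $\Lambda=O(\chi)$.

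By Lemma A.4 and uniqueness of solutions, the gradient runs are those of the three-parameter class. In the strip $0\le b\le1/\chi$, Lemmas A.1 and A.2 give
$$\partial_kC_w=2W(k-k_T)+O(|a|),\qquad\partial_aC_w=2\kappa(1+w_1)(k-k_1)+O(|a|+1/\chi).\tag{A.5}$$
For the second estimate we used
$$|\partial_a\Xi|\le2(|a|+b)+2\chi b^2|\Psi'(\chi a)|+2|a|\,|\chi a\Psi'(\chi a)|.$$
If $w_1\ge\omega$, then (A.4) and Lemma A.1 also give, in the strip,
$$-\partial_bC_w\ge\omega|a|-O(1/\chi).\tag{A.6}$$

Consider a successful run and a stage $w=w^j$ with $w_1\ge\omega$. All later stages also have $w_1\ge\omega$, and the run ends with $b=0$. By Lemma A.3, the flow of stage $j$ stays in the strip. Integrating (A.6) over its first unit of time gives
$$\int_0^1|a(\tau)|\,d\tau=O(1/\chi).\tag{A.7}$$
We now solve the flow equations for $k$ and then for $a$, using (A.5) and (A.7). For $\tau\in[0,1]$,
$$\begin{aligned}
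k(\tau)&=k_T+(k(0)-k_T)e^{-2W\tau}+O(1/\chi),\\
a(\tau)&=a(0)-2\kappa(1+w_1)\Big[(k_T-k_1)\tau+(k(0)-k_T)\frac{1-e^{-2W\tau}}{2W}\Big]+O(1/\chi).
\end{aligned}$$
The functions $1$, $\tau$ and $1-e^{-2W\tau}$ are linearly independent in $L^1[0,1]$, uniformly for $W$ in the compact interval $[1,2T]$. Hence (A.7) forces
$$|a(0)|+|k_T-k_1|+|k(0)-k_T|=O(1/\chi).$$

The starting point $\theta^{j-1}$ lies in the strip and is stationary for $C_{w^{j-1}}$. Applying (A.5) to $w^{j-1}$ shows that $k(0)$ is also within $O(1/\chi)$ of $k_1(w^{j-1})$ and $k_T(w^{j-1})$. So the values of $k_1$ and $k_T$ at $w^{j-1}$ and at $w^j$ all lie within $O(1/\chi)$ of each other. Now (3.3) follows from (A.1) and $dk_1/dw_1\ge\frac14$. ∎

**Proof of Theorem 3.2.** Choose $T$ with $\Delta=|D_T(\bar w)|>0$, and put $\omega=\bar w_1$. We allow any $L,H$ with $H\bar w_{L+1}\le1$, for example $L=H=1$. The constants $\chi_1,\lambda,\chi_2$ will be chosen independently of $L$ and $H$. Let
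$$\mathcal V=\{w:\ w_1\ge\omega,\ |D_T(w)|\ge\Delta/2,\ Hw_{L+1}\le2\}.$$
This set contains every weighting $w\ge\bar w$ close enough to $\bar w$, and $\ell_1\le4$ on it.

*Step 1: a bounded region.* With $r=\chi_1a$,
$$a\,\partial_a\Xi+b\,\partial_b\Xi=(b-|a|)^2\big(2\Psi(r)+r\Psi'(r)\big)\ge-c\,(a^2+b^2).\tag{A.8}$$
Fix $\lambda_0\in(0,1]$ with $2c\lambda_0\le\frac15$ for this $c$, and require $\lambda\le\lambda_0$. For $w\in\mathcal V$, Lemmas A.1(iii) and A.2 then give
$$\langle\theta,\nabla C_w(\theta)\rangle\ge\tfrac15|\theta|^2-c|\theta|-c.$$

Let $r^\circ$ minimize $\Gamma$ on $[1,\infty)$. Since $\Gamma(1)\le1$, we have $r^\circ\le\sqrt8$. Put $\theta^\circ=(0,0,r^\circ/\chi_2)$, so that $\Xi$ vanishes at $\theta^\circ$. For every weighting $w$ and every $\theta$ with $b\ge1/\chi_2$,
$$C_w(\theta)-C_w(\theta^\circ)\ge J_w(\theta)-J_w(\theta^\circ)\ge\tfrac15|\theta|^2-c|\theta|-c.$$
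Choose $\varrho=\varrho(T,\omega)\ge3$ so that both lower bounds are positive for $|\theta|\ge\varrho$. Define the compact convex set
$$U=\{|\theta|\le\varrho,\ b\ge1/\chi_2\}.$$

*Step 2: for $w\in\mathcal V$, all stationary points lie in $U$.* By Step 1 they satisfy $|\theta|<\varrho$. The equations $\partial_kC_w=\partial_aC_w=0$ and (A.1) give
$$\Delta/2\le|D_T(w)|\le c_*\big(|a|+\lambda|\partial_a\Xi|\big)$$
for some $c_*=c_*(T,\omega)$. Set $\chi_1=\max(1,4c_*/\Delta)$. By Lemma A.1(i), the first two derivatives of $\Xi$ on $\{|\theta|\le\varrho\}$ are bounded in terms of $T,\omega,\chi_1$. Choose $\lambda\le\lambda_0$ so that, on this ball,
$$c_*\lambda|\partial_a\Xi|\le\Delta/4,\qquad2\lambda\|\nabla^2\Xi\|\le\tfrac15.\tag{A.9}$$
Every stationary point then has $|a|\ge1/\chi_1$. If it had $0\le b\le1/\chi_2$, then (A.4) would give $0=\partial_bC_w\le c/\chi_2-\lambda\omega/\chi_1$. Choose $\chi_2$ so large that this is impossible. Lemma A.3 excludes $b<0$.

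*Step 3: a local minimum that persists.* Let $w$ be any weighting with $w_1\ge\omega$. By (A.9) and the convexity of $\Gamma$ on $[1,\infty)$, we have $\nabla^2C_w\succeq\frac15I$ on $U$. The minimizer $\theta_w$ of $C_w$ over $U$ has $|\theta_w|<\varrho$ by Step 1, and then $b>1/\chi_2$ by Lemma A.3. So $\theta_w$ is interior to $U$. It is a strict local minimum and the only stationary point in $U$. With Step 2 and coercivity, this proves (i).

A gradient run is at $\theta_{\bar w}$ after the stage $\bar w$. By Lemma A.3 it keeps $b\ge1/\chi_2$ afterwards. The optimum has $b=0$, which proves (ii).

*Step 4: descent runs.* The weightings with $w_1\ge\omega$ form a compact set. The cost (A.2) involves finitely many $w_t$ and is jointly continuous in $(w,\theta)$. By Step 3,
$$\beta=\min_{w:\,w_1\ge\omega}\Big(\min_{\partial U}C_w-\min_UC_w\Big)>0.$$
Choose $\eta$ so that $|C_w-C_{w'}|<\beta/2$ on $U$ whenever $w$ and $w'$ are within distance $\eta$. Decrease $\eta$ so that every $w\ge\bar w$ within distance $\eta$ of $\bar w$ lies in $\mathcal V$.

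On a schedule as in (iii), the first $w^j\ge\bar w$ lies in $\mathcal V$, so $\theta^j=\theta_{w^j}$ by Steps 2 and 3. Suppose the run is at $\theta_w$ and the next weighting is $w'$. Then
$$C_{w'}(\theta_w)<C_w(\theta_w)+\tfrac\beta2\le C_w(\theta_{w'})+\tfrac\beta2<C_{w'}(\theta_{w'})+\beta\le\min_{\partial U}C_{w'}.$$
The sublevel set available to the run therefore misses $\partial U$. Its component through $\theta_w$ lies in $U$, so the run moves to $\theta_{w'}$. By induction it ends at $\theta_{\mathbf 1}\in U$, which proves (iii).

*Step 5: the size of the failure.* The chain $q$ contributes at most $(1+H)/H\le2$ to $C_{\mathbf 1}(0)$, so $C_{\mathbf 1}(0)\le c$. The input $u_q(1)$ alone gives
$$C_{\mathbf 1}(\theta)\ge H\chi_2^{-2}\,\Gamma(\chi_2b).$$
By Lemma A.1, this is at least $H/(16\chi_2^2)$ when $\chi_2b=\frac34$ or $\chi_2b\ge1$. We may assume $M\ge1$. Choose $H$ so that this bound exceeds $Mc$. Then choose $L$ with $H\bar w_{L+1}\le1$, which is possible because $\bar w_t\to0$. The runs in (ii) and (iii) now end with cost at least $M\,C_{\mathbf 1}(0)$.

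A descent run with $N=1$ cannot cross the plane $\chi_2b=\frac34$, where the cost exceeds $C_{\mathbf 1}(0)$. Below this plane, $b\,\Gamma'(\chi_2b)\ge0$. The gradient of $J_{\mathbf 1}$ vanishes at $\theta_1^*=(\frac12,0,0)$. So Lemma A.2 and (A.8) give
$$\langle\theta-\theta_1^*,\nabla C_{\mathbf 1}(\theta)\rangle\ge\tfrac15|\theta-\theta_1^*|^2$$
below the plane. The run can therefore end only at $\theta_1^*$, which proves (iv). ∎

## Appendix B. Proofs of Convergence

Here all constants depend only on the plant. Multiplying all features by one constant only rescales the parameters and the training time. We may therefore assume that
$$\|\pi_\delta\|_{L^2(\rho_0)}\ge|\delta|,\qquad\operatorname{Lip}(\pi_\delta)\le\Lambda|\delta|\qquad\text{for all }\delta\in\mathbb R^d.$$
Since $\pi_\delta(0)=0$, we have $\Lambda\ge(\mathbb E|x_0|^2)^{-1/2}$. Put $A_\gamma=A+BK_\gamma$. Taking $u=K_\gamma x$ in (2.1) gives
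$$\gamma|A_\gamma x|_{P_\gamma}^2\le|x|_{P_\gamma}^2-|x|_Q^2.\tag{B.1}$$

**Lemma B.1.** *The matrices $P_\gamma,S_\gamma,K_\gamma$ are smooth in $\gamma\in[0,1]$, and $|\theta^*_\gamma-\theta^*_{\gamma'}|\le c_0|\gamma-\gamma'|$ for some $c_0$.*

*Proof.* At $P_\gamma$, the derivative in $P$ of the right side of the Riccati equation is $X\mapsto\gamma A_\gamma^\top XA_\gamma$. By (B.1), its spectral radius is below $1$. The implicit function theorem gives a smooth local branch of positive definite solutions, which equals $P_\gamma$ by uniqueness. Finally, $|\theta^*_\gamma-\theta^*_{\gamma'}|\le\|(K_\gamma-K_{\gamma'})x\|_{L^2(\rho_0)}$. ∎

**Lemma B.2.** *There are $\eta_0,c_1,\dots,c_4>0$ with the following property. Let $w$ be a weighting, put $\gamma=w_1$, and suppose that $|w_{t+1}-\gamma w_t|\le\eta w_t$ for all $t$, where $0\le\eta\le\eta_0$. Write $\theta=\theta^*_\gamma+\delta$ and $r=c_1/\Lambda$.*

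*(i) $C_w$ is finite and Lipschitz on the ball $|\delta|<r$. There, every Clarke subgradient $\zeta$ satisfies*
$$\langle\zeta,\delta\rangle\ge c_2\big(|\delta|^2-c_3^2\eta^2\big).\tag{B.2}$$

*(ii) If $\eta=0$, then $C_w(\theta)-C_w(\theta_\gamma^*)$ is at least $\lambda_{\min}(R)|\delta|^2$ for all $\delta$. On the ball it is at most $c_4\Lambda^2|\delta|^2$, and it is nondecreasing along rays from $\theta_\gamma^*$.*

*Proof.* Write $P=P_\gamma$ and $S=S_\gamma$. The norms $|\cdot|_P$ and $|\cdot|_S$ are equivalent to the Euclidean norms, uniformly in $\gamma$. For sequences $x$ and $e$, define the seminorms
$$\|x\|^2=\sum_tw_t|x_t|_P^2,\qquad\|x^+\|^2=\sum_tw_t|x_{t+1}|_P^2,\qquad\|e\|^2=\sum_tw_t|e_t|_S^2.$$
By (B.1) and compactness, there are $\alpha<1$ and $\eta_0>0$ such that $(\gamma+\eta_0)|A_\gamma x|_P^2\le\alpha^2|x|_P^2$ for all $\gamma$ and $x$. If $x_{t+1}=A_\gamma x_t+Be_t$, it follows that
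$$\sqrt{w_{t+1}}\,|x_{t+1}|_P\le\alpha\sqrt{w_t}\,|x_t|_P+c\sqrt{w_t}\,|e_t|_S.$$
Young's convolution inequality bounds $\|x\|$, and the recursion then bounds $\|x^+\|$. We obtain
$$\|x\|+\|x^+\|\le\bar c\,\big(|x_0|+\|e\|\big)\tag{B.3}$$
for some $\bar c$. This also holds when all sums are truncated at the same index. Choose $c_1$ so that, for $|\delta|<r$, the map $\pi_\delta$ is $1/(3\bar c)$-Lipschitz from $|\cdot|_P$ to $|\cdot|_S$.

The trajectory of $\pi_\theta$ has $e_t=\pi_\delta(x_t)$. For $|\delta|<r$, the truncated sums satisfy $\|e\|\le\frac13(|x_0|+\|e\|)$. Hence $\|e\|\le\frac12|x_0|$ and $\|x\|+\|x^+\|\le2\bar c|x_0|$. Summing (2.1) with weights $w_t$ shows that the cost of this trajectory is
$$V(\delta)=|x_0|_P^2+\|e\|^2+\sum_t(w_{t+1}-\gamma w_t)|x_{t+1}|_P^2.\tag{B.4}$$

Let $\delta'$ be another point of the ball, with trajectory $(x',e')$ from the same $x_0$. Then
$$e'-e-\pi_{\delta'-\delta}(x)=\pi_{\delta'}(x')-\pi_{\delta'}(x).$$
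Applying (B.3) to $x'-x$ gives
$$\|e'-e-\pi_{\delta'-\delta}(x)\|\le\tfrac13\|e'-e\|,\qquad\text{and so}\qquad\|e'-e\|\le\tfrac32\|\pi_{\delta'-\delta}(x)\|.\tag{B.5}$$
In particular $\|e'-e\|\le c\Lambda|\delta'-\delta||x_0|$. By (B.3), the last sum in (B.4) changes by at most $c\eta|x_0|\,\|e'-e\|$. Taking expectations shows that $C_w$ is Lipschitz on the ball.

Now take $\delta'=(1+h)\delta$ with $h>0$, so that $\pi_{\delta'-\delta}(x)=he$. Then (B.5) gives $\|e'-e\|\le\frac32h\|e\|$ and $\|e'-(1+h)e\|\le\frac12h\|e\|$. Hence $\|e'\|\ge(1+\frac h2)\|e\|$, and
$$\frac{V(\delta')-V(\delta)}h\ge\|e\|^2-c\eta|x_0|\,\|e\|\ge\tfrac12\|e\|^2-c'\eta^2|x_0|^2.$$
The term $t=0$ gives $\mathbb E\|e\|^2\ge\lambda_{\min}(R)|\delta|^2$. Taking expectations and letting $h\to0$ proves (B.2) wherever $C_w$ is differentiable. The Clarke subdifferential is the convex hull of limits of such gradients [7], so (i) follows.

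For $\eta=0$, the same inequality gives monotonicity along rays. Identity (B.4) becomes
$$C_w(\theta)-C_w(\theta^*_\gamma)=\mathbb E\|e\|^2.$$
This holds for every $\theta$ of finite cost, because $Q\succ0$ then forces $w_t|x_t|^2\to0$ almost surely. It gives the lower bound in (ii). The upper bound follows from $\|e\|\le c\Lambda|\delta||x_0|$ on the ball. ∎

**Proof of Theorem 3.3.** Write $\gamma_j=w_1^j$.

(i) Put $\eta=c/\Lambda$. Since $\Lambda$ is bounded below, we can choose $c$ so small that $\eta\le\eta_0$ and $(c_0+c_3)\eta<r$. We show by induction that $|\theta^j-\theta^*_{\gamma_j}|\le c_3\eta$. This holds for $j=0$.

By Lemma B.1, stage $j$ starts at distance less than $r$ from $\theta^*_{\gamma_j}$. The Clarke subdifferential of a Lipschitz function is upper semicontinuous with nonempty compact convex values, so the flow has local solutions [2]. By (B.2), each solution satisfies
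$$\frac d{d\tau}|\delta|^2\le-2c_2\big(|\delta|^2-c_3^2\eta^2\big)$$
almost everywhere. It therefore stays in a compact subset of the ball, exists for all time, and has $\limsup|\delta|\le c_3\eta$. This completes the induction. The last weighting is geometric, so the last inequality holds there with $\eta=0$, and $\theta^N=\theta_1^*$.

(ii) Suppose that $\theta^{j-1}=\theta^*_{\gamma_{j-1}}$, as is true for $j=1$. Its distance from $\theta^*_{\gamma_j}$ is at most $c_0c/\Lambda^2$, which is less than $r$ for small $c$. By Lemma B.2(ii), every $\theta$ with $C_{w^j}(\theta)\le C_{w^j}(\theta^{j-1})$ satisfies
$$|\theta-\theta^*_{\gamma_j}|\le\Big(\frac{c_4}{\lambda_{\min}(R)}\Big)^{1/2}\frac{c_0c}{\Lambda}<r$$
for small $c$. By (B.2), the only stationary point in this ball is the minimizer $\theta^*_{\gamma_j}$. The segment from $\theta^{j-1}$ to it lies in the sublevel set, again by Lemma B.2(ii). So $\theta^j=\theta^*_{\gamma_j}$ is both allowed and forced. By induction, $\theta^N=\theta_1^*$. ∎
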